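# Minimax Estimation of Sparse, Ill-Conditioned Covariance and Inverse Covariance Matrices Using Joint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to estimate a sparse covariance matrix well enough to invert it. Suppose that the $p\times p$ covariance matrix, or its inverse, has at most $k$ nonzero entries per column, at unknown positions, and condition number at most $\kappa$. We show that the squared minimax error in relative operator norm is, up to logarithmic factors,
$$\frac{\min\{k^2\kappa^2,\ k\sqrt{\kappa p},\ p\}}{n}.$$
The first term is the rate of thresholding and the third is that of the sample covariance matrix. The middle term is new. It is attained by a sparse estimator that obeys entrywise and spectral constraints jointly. In the covariance model, neither entrywise rules nor eigenvalue shrinkage can attain it. Our bounds on the error match up to constants in the outer regimes, and up to $(\log p)^{1/4}$ in the middle one. When few eigenvalues are small, an explicit polynomial-time covariance estimator is optimal up to constants in all three regimes. When the zeros of the covariance matrix are known, the rate drops to $\min\{k\kappa,p\}/n$, up to logarithms.

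## 1. Introduction

An estimated covariance matrix is often inverted before it is used. Discriminant analysis, generalized least squares and portfolio selection all give most weight to the directions of least variance. The guarantee that serves all of them is
$$e^{-\eta}\Sigma\preceq\hat\Sigma\preceq e^{\eta}\Sigma,\tag{1.1}$$
which passes unchanged to the inverses. The sample covariance matrix satisfies (1.1) when $n\gtrsim p/\eta^2$, whatever $\Sigma$ is. For $n<p$ some structure is needed.

Two kinds of regularization have been developed. The first shrinks the sample eigenvalues [Ledoit and Wolf (2004), Won et al. (2013)]. The second thresholds the entries [Bickel and Levina (2008), El Karoui (2008)], possibly under a positivity constraint [Rothman (2012), Xue et al. (2012)]. For matrices with $k$ nonzero entries per column, Cai and Zhou (2012) proved that thresholding attains the minimax operator norm rate $k\sqrt{\log p/n}$. Cai, Liu and Zhou (2016) obtained the corresponding result for sparse inverses.

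Maurya (2016) argued that the two kinds should be combined, so that the estimate is sparse and can also be inverted safely. His JPEN estimator joins an $\ell_1$ penalty to a penalty on the variance of the eigenvalues. Its analysis treats the condition number $\kappa$ as a constant. In that case thresholding alone already gives (1.1) at the optimal rate, so the theory cannot show a benefit from the combination.

When $\kappa$ grows, thresholding gives (1.1) for $n\gtrsim k^2\kappa^2\log p/\eta^2$. To our knowledge, the smaller of this and $p/\eta^2$ is the best general bound available. Work on ill-conditioned graphical models has concentrated on recovering the graph [Misra et al. (2020), Kelner et al. (2020)]. Likelihood theory for a known pattern of zeros in $\Sigma$ requires $n\ge p$ [Chaudhuri et al. (2007), Zwiernik et al. (2017)].

In this paper we determine the dependence on $\kappa$. There is a wide range of condition numbers in which both classical bounds are wrong by a power of $p$. In that range, joint use of entries and spectrum is necessary.

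Section 2 defines the estimators, and Section 3 gives upper and lower bounds. Section 4 describes polynomial-time algorithms, and Section 5 is a summary. All proofs are in Appendix A.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The number of nonzero entries of $\theta$ is $\|\theta\|_0$, and $e_j$ is the $j$th coordinate vector. Constants $C,c>0$ may change from line to line and never depend on $n,p,k,\kappa$. We assume $p\ge3$ and $\kappa\ge2$.

## 2. Background and Problem Set-up

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with mean zero and covariance $\Sigma$, and let $S=n^{-1}\sum_tX_tX_t^T$. Define
$$\mathcal M(k,\kappa)=\{M=M^T:\ I\preceq M\preceq\kappa I,\ \ \|Me_j\|_0\le k\text{ for all }j\}.$$
In the *covariance model*, $M=\Sigma$ belongs to this class. In the *inverse model*, $M=\Omega=\Sigma^{-1}$ does. The bounds $k$ and $\kappa$ are known.

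Let $d(\hat\Sigma,\Sigma)$ be the least $\eta$ for which (1.1) holds. This is a metric on positive definite matrices, invariant under inversion and congruence. For $M\succeq I$,
$$\|\hat M^{-1}-M^{-1}\|\le e^{d(\hat M,M)}-1.\tag{2.1}$$
Our rates are expressed through
$$N_-=\min\{k^2\kappa^2\log p,\ k\sqrt{\kappa p\log p},\ p\},\qquad N_+=\min\{k^2\kappa^2\log p,\ k\sqrt{\kappa p}\,\log p,\ p\}.$$

### 2.1 Proposed Estimators

If $N_+=p$, we take the member of $\mathcal M(k,\kappa)$ nearest in $d$ to $S$, or to $S^{-1}$ in the inverse model. Otherwise put
$$\delta=C_0\sqrt{k\log p/n},\qquad \rho=(\kappa p)^{1/4},$$
with $C_0$ a large constant. Each program below has a column constraint and a quadratic constraint. The quadratic one is imposed only when $\rho\delta\le1/6$. An infeasible program returns $I$.

**Inverse model.** Let $\mathcal A=\{\theta:\|\theta\|_0\le2k,\ \theta^TS\theta\le1\}$. Take any $\hat\Omega\in\mathcal M(k,\kappa)$ such that
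$$|\theta^T(S\hat\Omega-I)e_j|\le\sqrt\kappa\,\delta\qquad(\theta\in\mathcal A,\ j\le p),\tag{2.2}$$
$$|y^T(S-\hat\Omega^{-1})y|\le\rho\delta\,(1+y^T\hat\Omega^{-1}y)\qquad(y\in\rho\operatorname{conv}\mathcal A).\tag{2.3}$$

**Covariance model.** Here the right test directions depend on $\Sigma^{-1}$, so we proceed in stages. Let $L=\lceil\log_2\kappa\rceil$, and for $\ell=1,\dots,L$ put
$$\Sigma_\ell=I+2^{\ell-L}(\Sigma-I),\qquad\kappa_\ell=1+2^{\ell-L}(\kappa-1),\qquad n_\ell=\lfloor2^{(\ell-L)/2}n/4\rfloor.$$
Then $\Sigma_\ell\in\mathcal M(k,\kappa_\ell)$, $\Sigma_L=\Sigma$ and $\sum_\ell n_\ell\le n$. Form sample covariance matrices $S^{(\ell)}$ from disjoint batches of sizes $n_\ell$, and let $S_\ell=I+2^{\ell-L}(S^{(\ell)}-I)$.

Start from $\hat\Sigma_0=I$. At stage $\ell$, compute $\delta$ and $\rho$ from $(n_\ell,\kappa_\ell)$, use the pilot $V=\hat\Sigma_{\ell-1}$, and set
$$\mathcal A_V=\{V^{-1}\theta:\ \|\theta\|_0\le2k,\ \theta^TV^{-1}\theta\le1\}.$$
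Take any $\hat\Sigma_\ell\in\mathcal M(k,\kappa_\ell)$ such that
$$|a^T(S_\ell-\hat\Sigma_\ell)e_j|\le\sqrt{\kappa_\ell}\,\delta\qquad(a\in\mathcal A_V,\ j\le p),\tag{2.4}$$
$$|v^T(S_\ell-\hat\Sigma_\ell)v|\le\rho\delta\qquad(v\in\rho\operatorname{conv}\mathcal A_V,\ v^TVv\le1).\tag{2.5}$$
The estimator is $\hat\Sigma=\hat\Sigma_L$.

The two constraints cooperate as follows. An eigenvector of the error matrix is a linear combination of that matrix's columns. The column constraint makes these sparse columns short. An eigenvector with a large eigenvalue is therefore confined to a set of small Gaussian width, on which the sample covariance matrix is accurate even for $n\ll p$.

The column constraints are of the type used by Candès and Tao (2007) and Cai, Liu and Luo (2011). Chains of improving pilots are familiar from spectral sparsification [Kapralov et al. (2014)] and private estimation [Kamath et al. (2019)].

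### 2.2 Our Contribution

**i)** We find the minimax rate in both models as a function of $(n,p,k,\kappa)$, including a new intermediate regime.

**ii)** We prove that entrywise estimators and eigenvalue shrinkage estimators are both suboptimal in that regime.

**iii)** We give a polynomial-time estimator with the exact rate when few eigenvalues are small, and we quantify the cost of not knowing the positions of the zeros.

## 3. Analysis of the Joint Estimators

**Def:** $X$ is $\tau$-sub-gaussian if $Z=\Sigma^{-1/2}X$ satisfies $\mathbb P(|u^TZ|>t)\le2e^{-t^2/2\tau}$ for all unit vectors $u$ and all $t>0$.

Constants in the upper bounds depend only on $\tau$.

### 3.1 Covariance Matrix Estimation

**A0.** $X$ is $\tau$-sub-gaussian.

**A1.** $\Sigma\in\mathcal M(k,\kappa)$.

**Theorem 3.1.** *Assume A0, A1 and $n\ge CN_+$. With probability at least $1-p^{-3}$,*
$$d(\hat\Sigma,\Sigma)\le C\sqrt{N_+/n}\qquad\text{and}\qquad\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le C\sqrt{N_+/n}.$$

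### 3.2 Estimation of Inverse Covariance Matrix

**B1.** $\Omega\in\mathcal M(k,\kappa)$.

**Theorem 3.2.** *Assume A0, B1 and $n\ge CN_+$. With probability at least $1-p^{-3}$,*
$$d(\hat\Omega,\Omega)\le C\sqrt{N_+/n}\qquad\text{and}\qquad\|\hat\Omega^{-1}-\Sigma\|\le C\sqrt{N_+/n}.$$

### 3.3 Lower Bounds

In this subsection the data are Gaussian and $\varepsilon\in(0,1/2)$ is fixed. We assume
$$p\ge p_0(\varepsilon),\qquad6\le k\le p^{1/2-\varepsilon},\qquad\kappa\ge6,\tag{3.1}$$
and $c$ may depend on $\varepsilon$.

**Theorem 3.3.** *In either model, for every $n$ and every estimator $\hat G$ of $M^{-1}$,*
$$\sup_{M\in\mathcal M(k,\kappa)}\mathbb P\Big(\|\hat G-M^{-1}\|\ge c\min\{1,\sqrt{N_-/n}\}\Big)\ge\frac14.$$
*The same bound holds for the loss $d(\hat M,M)$.*

Call $\hat\Sigma$ *entrywise* if each $\hat\Sigma_{ij}$ is a function of the observations of variables $i$ and $j$ alone. This covers thresholding and the correlation-based JPEN estimator, with any nonrandom tuning parameters. Call $\hat\Sigma$ *equivariant* if rotating the data rotates the estimate. This covers eigenvalue shrinkage.

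**Theorem 3.4.** *In the covariance model let $\eta^2=\sup_{\Sigma\in\mathcal M(k,\kappa)}\mathbb E\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|^2$.*

*(i) If $\hat\Sigma$ is entrywise, then $\eta^2\ge c\min\{1,\ k^2\kappa^2/n,\ p/n\}$.*

*(ii) If $\hat\Sigma$ is equivariant, then $\eta^2\ge c\min\{1,\ p/n\}$.*

**Remark: 1.** Put $\kappa_*=p/(k^2\log p)$. The sample size needed for a small error $\eta$ is of order $N/\eta^2$, with $N$ as follows.

| Condition number | $N$ |
|---|---|
| $\kappa\le\kappa_*^{1/3}$ | $k^2\kappa^2\log p$ |
| $\kappa_*^{1/3}<\kappa<\kappa_*$ | between $k\sqrt{\kappa p\log p}$ and $k\sqrt{\kappa p}\log p$ |
| $\kappa\ge\kappa_*$ | $p$ |

Up to logarithms, $o(p)$ observations suffice exactly when $k^2\kappa\ll p$. The classical bounds require $k^2\kappa^2\ll p$.

**2.** Take $k$ fixed and $\kappa=\sqrt p$. Then $p^{3/4}$ observations are necessary and sufficient, up to logarithms, whereas both families in Theorem 3.4 need order $p$. Theorem 3.1 also holds in mean square when $n,\kappa\le p$, because the relative error of $\hat\Sigma$ never exceeds $\kappa$. The comparison is therefore between the same risks.

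**3.** Such condition numbers arise naturally. The Dirichlet Laplacian of a three-dimensional grid has $k=7$ and $\kappa\asymp p^{2/3}$. For the corresponding class, $N$ is $p^{5/6}$ up to logarithms.

## 4. An Algorithm

The programs of Section 2.1 involve a combinatorial search. We now give two explicit replacements for (2.4)–(2.5), keeping the same stages.

### 4.1 Unknown Pattern of Zeros

**A2.** $\operatorname{tr}\Sigma^{-1}\le\omega p/\kappa$ for a known $\omega\ge1$.

For bounded $\omega$, this says that the harmonic mean of the eigenvalues is comparable to the upper bound $\kappa$. At stage $\ell$, with pilot $V$:

1. Let $\tilde\Sigma$ be $S_\ell$ soft-thresholded at level $\zeta=C_0\kappa_\ell\sqrt{\log p/n_\ell}$.
2. Let $P$ project onto the eigenvectors of $V$ with eigenvalue at most $t=k\kappa_\ell^{3/2}\sqrt{\log p/(\omega p)}$.
3. Set $\hat\Sigma_\ell=\tilde\Sigma+P(S_\ell-\tilde\Sigma)P$.

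Thus thresholding is undone on the subspace of small variance. The estimator of Fan et al. (2013) is also sparse plus low rank, but it protects the subspace of large variance.

Let $N_\omega=\min\{k^2\kappa^2\log p,\ k\sqrt{\omega\kappa p\log p},\ p\}$. We run these steps if the middle term is the smallest. If the first is smallest we only threshold $S$, and if the third is smallest we return $S$.

**Theorem 4.1.** *Assume A0–A2 and $n\ge CN_\omega$. With probability at least $1-p^{-3}$, this estimator satisfies $d(\hat\Sigma,\Sigma)\le C\sqrt{N_\omega/n}$.*

*Conversely, there is an absolute constant $\omega_0$ such that, under (3.1) and $\kappa\le p$, the lower bound of Theorem 3.3 for $d$ holds within the class A2 with $\omega=\omega_0$. For every fixed $\omega\ge\omega_0$ the minimax rate on that class is therefore $\sqrt{N_-/n}$, up to constants.*

### 4.2 Known Pattern of Zeros

Let $\mathcal L$ be the space of symmetric matrices supported on a given pattern. Suppose the pattern contains the diagonal and has at most $k$ positions per column. At stage $\ell$ take the weighted least squares step of Anderson (1973),
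$$\hat\Sigma_\ell=\operatorname*{arg\,min}_{\Gamma\in\mathcal L}\|V^{-1/2}(S_\ell-\Gamma)V^{-1/2}\|_F.$$

**Theorem 4.2.** *Let the data be Gaussian with $\Sigma\in\mathcal L\cap\mathcal M(k,\kappa)$, and let $n\ge Ck\kappa\log^2(np)$. With probability at least $0.9$,*
$$d(\hat\Sigma,\Sigma)\le C\log(np)\sqrt{k\kappa/n}.$$
*Under (3.1), there is a pattern on which Theorem 3.3 holds in the covariance model with $\min\{k\kappa,p\}$ in place of $N_-$.*

In the first regime, not knowing the pattern thus squares the sample size, from $k\kappa$ to $(k\kappa)^2$, up to logarithms.

### 4.3 Computational Complexity

The estimator of Section 4.1 costs $O(np^2+p^3\log\kappa)$ operations. That of Section 4.2 solves $L$ linear systems in at most $kp$ unknowns.

## 5. Summary

The sample size needed to invert a sparse covariance matrix passes through three regimes, $k^2\kappa^2$, $k\sqrt{\kappa p}$ and $p$. The same holds for a sparse inverse. In the middle regime, combining entrywise and spectral information saves a power of the dimension.

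Two questions remain open. On the full class $\mathcal M(k,\kappa)$, our error bounds differ by up to $(\log p)^{1/4}$ in the middle regime. We also do not know whether the middle rate can be attained in polynomial time on the full class.

## Appendix A.

For $T\subset\mathbb R^p$ let $w(T)=\mathbb E\sup_{u\in T}|g^Tu|$, with $g$ standard normal. Taking the convex hull does not change $w$. If $T$ lies in the unit ball and in a union of $K$ subspaces of dimension $D$, Gaussian concentration gives
$$w(T)\le\sqrt D+\sqrt{2\log K}.\tag{A.1}$$

**Lemma A.1** (Liaw et al., 2017). *Assume A0 and let $W=n^{-1}\sum_tZ_tZ_t^T-I$. Let $T$ be a fixed subset of the ball of radius $3$ with $w(T)^2+\log p\le n$. With probability at least $1-p^{-5}$,*
$$\sup_{u\in T}|u^TWu|\le C\sqrt{(w(T)^2+\log p)/n}.$$

This is the matrix deviation inequality of that paper, squared. Bilinear forms are handled by polarization.

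Call a pilot $V$ *good at stage $\ell$* if $V/2\preceq\Sigma_\ell\preceq4V$, and write $\eta_\ell=\|V^{-1/2}(\hat\Sigma_\ell-\Sigma_\ell)V^{-1/2}\|$.

**Lemma A.2.** *Let $n\ge4\sqrt\kappa$.*

*(a) The pilot $I$ is good at stage 1. If $V$ is good at stage $\ell$ and $\eta_\ell\le1/4$, then $d(\hat\Sigma_\ell,\Sigma_\ell)\le4\eta_\ell$, and $\hat\Sigma_\ell$ is good at stage $\ell+1$.*

*(b) We have $\kappa_\ell\le2^{\ell-L+1}\kappa$ and $n_\ell\ge2^{(\ell-L)/2}n/8$. Hence $\kappa_\ell^{\,\beta}/n_\ell\le12\kappa^\beta/n$ for all $\beta\ge1/2$.*

*(c) We have $S_\ell-\Sigma_\ell=RWR$, where $R=(2^{\ell-L}\Sigma)^{1/2}$ satisfies $R^2\preceq\Sigma_\ell$. Here $W$ is the matrix of Lemma A.1 for batch $\ell$, and it is independent of $V$.*

**Proof.** We have $I\preceq\Sigma_1\preceq3I$ and $\Sigma_\ell\preceq\Sigma_{\ell+1}\preceq2\Sigma_\ell$. A good pilot gives $\pm(\hat\Sigma_\ell-\Sigma_\ell)\preceq2\eta_\ell\Sigma_\ell$, and (a) follows. Part (b) follows from $2^{L-\ell}<\kappa$ and $\kappa_\ell\le\kappa$. Part (c) is immediate from the definitions. ∎

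### Proof of Theorem 3.1

By (2.1) it suffices to bound $d$. If $N_+=p$, Lemma A.1 on the unit ball gives $d(S,\Sigma)\le C\sqrt{p/n}$, and the triangle inequality finishes the proof. The same argument covers this case of Theorem 3.2.

Otherwise $\kappa<p$. Fix a stage, condition on a good pilot $V$, and note that $I\preceq V\preceq\kappa_\ell I$.

*The truth is feasible.* For $a\in\mathcal A_V$ we have $\|Ra\|^2\le4a^TVa\le4$. Also $\|Re_j\|^2\le\kappa_\ell$. The vectors $Ra\pm Re_j/\sqrt{\kappa_\ell}$ lie in at most $p^{2k+1}$ subspaces of dimension at most $2k+1$, so their width is at most $C\sqrt{k\log p}$. By Lemma A.1, $\Sigma_\ell$ satisfies (2.4) if $C_0$ is large.

The image under $R$ of the set in (2.5) has radius at most $2$ and width at most $\rho\,w(R\mathcal A_V)\le C\rho\sqrt{k\log p}$. Hence $\Sigma_\ell$ also satisfies (2.5) whenever it is imposed.

*Columns.* Put $\Delta=\hat\Sigma_\ell-\Sigma_\ell$ and $\theta_j=\Delta e_j$, so that $\|\theta_j\|_0\le2k$. Subtract the two instances of (2.4) and take $a$ proportional to $V^{-1}\theta_j$. This gives
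$$(\theta_j^TV^{-1}\theta_j)^{1/2}\le2\sqrt{\kappa_\ell}\,\delta,\qquad\text{that is,}\qquad V^{-1}\theta_j\in2\sqrt{\kappa_\ell}\,\delta\,\mathcal A_V.\tag{A.2}$$
In particular $\|\theta_j\|\le2\kappa_\ell\delta$. Since $\Delta$ is symmetric,
$$\eta_\ell\le\|\Delta\|\le\max_j\|\theta_j\|_1\le2\sqrt{2k}\,\kappa_\ell\delta.\tag{A.3}$$

*The worst direction.* Suppose (2.5) is imposed and $\eta_\ell>2\rho\delta$. Choose $v$ with $\Delta v=\lambda Vv$, $v^TVv=1$ and $|\lambda|=\eta_\ell$. Then $\|v\|_1\le\sqrt p$, so (A.2) gives
$$v=\lambda^{-1}\sum_jv_jV^{-1}\theta_j\ \in\ \frac{2\rho^2\delta}{|\lambda|}\operatorname{conv}\mathcal A_V\ \subset\ \rho\operatorname{conv}\mathcal A_V.$$
Thus (2.5) applies to $v$, for both $\hat\Sigma_\ell$ and $\Sigma_\ell$. It yields $|\lambda|=|v^T\Delta v|\le2\rho\delta$, a contradiction. So $\eta_\ell\le2\rho\delta$ whenever (2.5) is imposed.

*Conclusion.* By Lemma A.2(b),
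$$\delta\min\{\sqrt k\,\kappa_\ell,\rho\}\le C\sqrt{N_+/n}\le1/6.$$
If the minimum is $\rho$, then (2.5) is imposed. Otherwise we use (A.3). In both cases $\eta_\ell\le C\sqrt{N_+/n}\le1/4$, and Lemma A.2(a) completes the induction. The failure probability is at most $2Lp^{-5}\le p^{-3}$. ∎

### Proof of Theorem 3.2

Let $N_+<p$ and $\mathcal A_0=\{\theta:\|\theta\|_0\le2k,\ \theta^T\Sigma\theta\le1\}$. By (A.1) and Lemma A.1, the following hold with probability at least $1-3p^{-5}$.

1. For all $2k$-sparse $\theta$, we have $\frac12\theta^T\Sigma\theta\le\theta^TS\theta\le2\theta^T\Sigma\theta$. In particular $\mathcal A\subset\sqrt2\mathcal A_0$.
2. For $\theta\in\sqrt2\mathcal A_0$ and all $j$, we have $|\theta^T(S-\Sigma)\Omega e_j|\le\sqrt\kappa\,\delta$. This uses $\|\Sigma^{1/2}\Omega e_j\|^2=\Omega_{jj}\le\kappa$.
3. If $\rho\delta\le1/6$, then $|y^T(S-\Sigma)y|\le\rho\delta$ for all $y\in\sqrt2\rho\operatorname{conv}\mathcal A_0$ with $y^T\Sigma y\le1$.

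Rescaling those $y$ with $y^T\Sigma y>1$ shows that $\Omega$ is feasible.

Put $\Delta=\hat\Omega-\Omega$. Subtracting the two instances of (2.2) gives $\Delta e_j\in2\sqrt\kappa\,\delta\,\mathcal A$. Since $\Sigma\succeq I/\kappa$, this implies $\|\Delta e_j\|^2\le8\kappa^2\delta^2$, and so $\|\Delta\|\le4\sqrt k\,\kappa\delta$.

Let $\Delta v=\lambda\Omega v$ with $v^T\Omega v=1$ and $|\lambda|$ maximal. Then $\lambda>-1$ and $|\lambda|\le\|\Delta\|$. Suppose (2.3) is imposed and $|\lambda|\ge2\rho\delta$. Since $\|v\|_1\le\sqrt p$, the vector $y=\Omega v=\lambda^{-1}\Delta v$ lies in $\rho\operatorname{conv}\mathcal A$. It satisfies $y^T\Omega^{-1}y=1$ and $y^T\hat\Omega^{-1}y=1/(1+\lambda)$. The two instances of (2.3) give
$$\frac{|\lambda|}{1+\lambda}\le\rho\delta\Big(3+\frac1{1+\lambda}\Big),$$
so $|\lambda|\le8\rho\delta$. As in the previous proof, $|\lambda|\le C\delta\min\{\sqrt k\,\kappa,\rho\}\le C\sqrt{N_+/n}$. Finally $d(\hat\Omega,\Omega)\le2|\lambda|$. ∎

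### Proof of Theorem 3.3

We use Assouad's method with a mixture over supports of bounded column sums, as in Cai and Zhou (2012). The new feature is a base matrix with small eigenvalues on two different scales.

Fewer observations make the problem harder, so we may assume $n\ge N_-\ge\log p$. In this proof $C$ is absolute, and $c_0=c_0(\varepsilon)$ is a small constant.

**Step 1: parameters.** Let $q$ be the largest power of two not exceeding $p/2$, and put
$$\nu=\lfloor(k-4)/2\rfloor,\qquad\alpha=6/\kappa,\qquad m_*=\sqrt{\alpha q/(\nu^2\log p)}.$$
Let $m$ be the largest power of two not exceeding $\max\{1,\min(1/\alpha,m_*)\}$. Set $r=q/m$ and $h=m\nu$.

If $m_*<1$, then $m=1$ and $\nu^2\log p/\alpha>q=r$. If $m_*\ge1$, then $r\ge\nu^2m\log p/\alpha\ge cN_-$. In both cases $N_-\le C\min\{r,\ \nu^2m\log p/\alpha\}$. Also $m^3\le q/\nu^2$.

Define $\lambda,a>0$ by $\lambda^2=c_0N_-/n=a^2\nu^2m/\alpha$. Then
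$$\lambda^2\le c_0,\qquad na^2\le Cc_0\log p,\qquad\frac{n\lambda^2}r\le Cc_0,\qquad\frac{h^2}q\le\Big(\frac{\nu^2}q\Big)^{1/3}\le p^{-2\varepsilon/3}.\tag{A.4}$$

**Step 2: the matrices.** There is an absolute $\gamma\in(0,1)$ with the following property. For every power of two $j$ there is a symmetric $j\times j$ matrix $Q_j$ with at most four nonzero entries per column, with $Q_j\mathbf 1=0$, and with all other eigenvalues in $[\gamma,1]$. For $j\ge4$, take one sixth of the Laplacian of a cubic expander [Bollobás (1988), with Cheeger's inequality]. The cases $j=1,2$ are trivial. Put
$$A=Q_q+\alpha I,\qquad B_1=Q_m+I/m,\qquad B=I_r\otimes B_1.$$

Divide the rows of $\Xi\in\{0,1\}^{q\times q}$ into $r$ blocks of $m$ rows. Call $\Xi$ admissible if every row has exactly $\nu$ ones, and every column has at most $2\nu$ ones, at most one in each block. At most $q/2$ columns can be full and $h\le q/2$, so admissible matrices can be built block by block.

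Draw $\Xi$ uniformly among them, and draw independent uniform signs $\sigma_1,\dots,\sigma_r$. Let $H$ be $a\Xi$ with block $b$ multiplied by $\sigma_b$. Define
$$M^\circ=\begin{pmatrix}A&H^T\\H&B\end{pmatrix},\qquad D^2=\begin{pmatrix}(2/\alpha)I&0\\0&2mI\end{pmatrix},\qquad M=DM^\circ D\oplus\kappa I_{p-2q}.$$
Since $\|\Xi\|\le\sqrt2\nu$, the matrix $Y=B^{-1/2}HA^{-1/2}$ has norm at most $\sqrt2\lambda\le1/2$. So $M^\circ$ lies between $\frac12$ and $\frac32$ times $A\oplus B$. Since $m\le1/\alpha$, it follows that $M\in\mathcal M(k,\kappa)$.

**Step 3: reduction to testing signs.** Let $v$ be the normalized indicator of the $A$-coordinates, and $u_b$ that of block $b$. Then $u_b^TYv=\lambda\sigma_b/\sqrt r$. Block inversion gives
$$-2u_b^TM^{-1}v=u_b^TY(I-Y^TY)^{-1}v.$$
The vector of these $r$ numbers is within $4\lambda^3$ of $\lambda\sigma/\sqrt r$ in Euclidean norm. Guess $\sigma_b$ by the sign of $-u_b^T\hat Gv$, and let $\phi$ be the fraction of wrong guesses. Then
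$$2\|\hat G-M^{-1}\|+4\lambda^3\ge\lambda\sqrt\phi.$$

Condition on the signs and patterns of all blocks but one, say the first. Let $P_\pm$ be the law of the data given $\sigma_1=\pm1$. We shall prove
$$\mathrm{TV}(P_+,P_-)\le1/5.\tag{A.5}$$
This gives $\mathbb E\phi\ge2/5$, hence $\mathbb P(\phi\ge1/9)\ge1/4$. On that event $\|\hat G-M^{-1}\|\ge\lambda/8$, which is the first claim. The claim for $d$ follows from (2.1). Rescaling coordinates does not affect (A.5), so we work with $M^\circ$.

**Step 4: overlaps.** Write the first block of $H$ as $\sigma_1K$, and let $J$ be its set of nonzero columns. Conditionally, $J$ is a uniform $h$-subset of a set of at least $q/2$ columns. Let $(K',J')$ be a conditionally independent copy. By Hoeffding's (1963) comparison with sampling with replacement, $\mathbb E\,s^{|J\cap J'|}\le\exp(2sh^2/q)$ for $s\ge1$. So for small $c_0$ and large $p$, (A.4) gives
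$$\mathbb E\,p^{Cc_0|J\cap J'|}\le1+p^{-\varepsilon/2}.\tag{A.6}$$

Let $H_-$ and $B_-$ denote the remaining blocks, and put $\tilde A=A-H_-^TB_-^{-1}H_-\succeq A/2$. Then
$$\tilde A^{-1}\preceq G:=2(\gamma^{-1}I+\alpha^{-1}vv^T).$$
Let $u=u_1$, and let $j(i)$ and $j'(i)$ be the rows of $K$ and $K'$ that use column $i$. Direct computation gives
$$KGK'^T=\frac{2a^2}\gamma\sum_{i\in J\cap J'}e_{j(i)}e_{j'(i)}^T+\frac{2\lambda^2}q\,uu^T.\tag{A.7}$$
We also have
$$B_1^{-1}u=mu,\qquad(B_1^{-1})_{jj}\le2/\gamma,\qquad\|B_1^{-1/2}KG^{1/2}\|^2\le4\lambda^2/\gamma\le1/2.\tag{A.8}$$

**Step 5: the covariance model.** Subtract from the $A$-coordinates their regression on blocks $2,\dots,r$. Those blocks are then independent of the rest and carry no information about $(\sigma_1,K)$. The remaining variables have covariance
$$\begin{pmatrix}\tilde A&\sigma_1K^T\\\sigma_1K&B_1\end{pmatrix}.$$
Replace $\tilde A$ by $G^{-1}\preceq\tilde A$. The matrix stays positive definite by (A.8). The total variation distance can only increase, because adding independent noise restores the original laws.

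Let $P_0$ be the resulting law with $K=0$. If $f,f',f_0$ are centered normal densities with covariances $I+E$, $I+E'$ and $I$, where $\|E\|,\|E'\|<1$, then $\int ff'/f_0=\det(I-EE')^{-1/2}$. Consequently
$$1+\chi^2(P_\pm,P_0)=\mathbb E\det(I-Z)^{-n},\qquad Z=B_1^{-1/2}KGK'^TB_1^{-1/2}.$$
Here $\|Z\|\le1/2$, so $-\log\det(I-Z)\le2\|Z\|_*$. By (A.7) and (A.8),
$$1+\chi^2(P_\pm,P_0)\le\mathbb E\exp\big(Cna^2|J\cap J'|+4n\lambda^2/r\big).\tag{A.9}$$
By (A.4) and (A.6), this is at most $e^{Cc_0}(1+p^{-\varepsilon/2})$, and (A.5) follows.

**Step 6: the inverse model.** The conditional law of blocks $2,\dots,r$ given the rest does not involve $(\sigma_1,K)$, so we discard them. The first block $x$ has inverse covariance $B_1-K\tilde A^{-1}K^T$, which does not depend on $\sigma_1$. Given $x$, the $A$-coordinates multiplied by $-\tilde A$ have law $N(\sigma_1K^Tx,\tilde A)$. As in Step 5, we may replace this noise covariance by $G^{-1}$.

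After whitening, we observe $\mathbf x=(x_1,\dots,x_n)$, with density $f_K$, together with a normal vector of identity covariance and mean $\sigma_1\mu$, where $\mu=(G^{1/2}K^Tx_t)_{t\le n}$.

We first bound what $\mathbf x$ reveals about $K$. Let $f_0$ be its density when $K=0$, and put $\xi=f_K/f_0$. The matrix $F=B_1^{-1/2}K\tilde A^{-1}K^TB_1^{-1/2}$ satisfies $\|F\|\le1/2$ and
$$0\preceq F\preceq\frac{2a^2\nu}\gamma B_1^{-1}+\frac{2\lambda^2}r\,uu^T.$$
Since $\|B_1^{-1}\|_F\le Cm$ and $a^2\nu^2m^2\le\lambda^2$,
$$\mathrm{KL}(f_K,f_0)\le n\|F\|_F^2\le C(na^2\lambda^2+n\lambda^4/r^2)\le Cc_0\log p.$$
Under $f_K$ we have $\mathbb E(\log\xi)_+\le\mathrm{KL}(f_K,f_0)+1$. By Markov's inequality, $\xi>p^{\varepsilon/8}$ has probability at most $Cc_0/\varepsilon+o(1)$.

By (A.8), chi-square tails and $n\ge\log p$, with probability $1-o(1)$ we also have
$$\sum_tx_{tj}^2\le Cn\quad(j\le m),\qquad\sum_t(u^Tx_t)^2\le Cnm.\tag{A.10}$$
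Let $\tilde\xi$ equal $\xi$ when $\xi\le p^{\varepsilon/8}$ and (A.10) holds, and zero otherwise. Write $\varphi_\mu$ for the $N(\mu,I)$ density. Then
$$\mathrm{TV}(P_+,P_-)\le\frac{Cc_0}\varepsilon+o(1)+\frac12\int f_0(\mathbf x)\,\big\|\mathbb E_K[\tilde\xi(\varphi_\mu-\varphi_{-\mu})]\big\|_{L^1}\,d\mathbf x.$$
By the Cauchy–Schwarz inequality with weight $\varphi_0$, the squared $L^1$ norm is at most $4\,\mathbb E_{K,K'}[\tilde\xi\tilde\xi'\sinh\langle\mu,\mu'\rangle]$.

Under (A.10), formulas (A.7) and (A.4) give $\langle\mu,\mu'\rangle\le z+z|J\cap J'|\log p$, with $z=Cc_0$. Hence
$$\sinh\langle\mu,\mu'\rangle\le(e^z-1)+e^z\big(p^{z|J\cap J'|}-1\big).$$
By (A.6), the squared $L^1$ norm is at most $4(e^z-1)(\mathbb E_K\tilde\xi)^2+4e^zp^{-\varepsilon/4}$. Since $\int f_0\,\mathbb E_K\tilde\xi\le1$,
$$\mathrm{TV}(P_+,P_-)\le Cc_0/\varepsilon+\sqrt{e^z-1}+o(1).$$
This proves (A.5) for small $c_0$ and large $p$. ∎

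### Proof of Theorem 3.4

(i) Keep $A,q,\nu,\alpha,v$ from the preceding proof, but now take $B=A$ and $H=a\Xi$. Here $\Xi$ consists of $\nu$ cyclic diagonals, chosen below, and $a=c_0\min\{n^{-1/2},\alpha/\nu\}$. Then $(2/\alpha)M^\circ\oplus\kappa I$ lies in $\mathcal M(k,\kappa)$, and so does its version with $a=0$.

Rescale, and let $F$ be the estimate of the block $H$. Under both laws,
$$\mathbb E\|A^{-1/2}(F-H)A^{-1/2}\|^2\le C\eta^2.$$
Hence the bias of $v^TFv$ is at most $C\alpha\eta$ under both, and $\mathbb E_0\|F\|_F^2\le Cq\eta^2$. Choose the $\nu$ diagonals that contribute least to the last sum, so that $\sum_{\Xi_{ij}=1}\mathbb E_0F_{ij}^2\le C\nu\eta^2$.

If $\Xi_{ij}=0$, the two variables that determine $F_{ij}$ have the same law in both cases. If $\Xi_{ij}=1$, the chi-square divergence between their laws is at most $Cna^2$. Two applications of the Cauchy–Schwarz inequality give
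$$|\mathbb E_av^TFv-\mathbb E_0v^TFv|\le\frac{Ca\sqrt n}q\sum_{\Xi_{ij}=1}(\mathbb E_0F_{ij}^2)^{1/2}\le Ca\nu\eta\sqrt{n/q}.$$
The target $v^THv$ changes by $a\nu$. Therefore $a\nu\le C\alpha\eta+Ca\nu\eta\sqrt{n/q}$, which gives (i).

(ii) An equivariant estimator has the same risk at every $I+uu^T$ with $\|u\|=1$, and $I+e_1e_1^T\in\mathcal M(k,\kappa)$. The minimax squared operator norm risk over this spiked family is at least $c\min\{1,p/n\}$ [Cai, Ma and Wu (2015)]. ∎

### Proof of Theorem 4.1

The third case follows from Lemma A.1. In the other two, apply that lemma to the vectors $R(e_i\pm e_j)/\sqrt{\kappa_\ell}$. It shows that every entry of $S_\ell-\Sigma_\ell$ is at most $\zeta$ in absolute value. So $F=\tilde\Sigma-\Sigma_\ell$ is supported on the pattern of $\Sigma_\ell$, and $\|F\|\le2k\zeta$. Applied to the whole sample, this settles the first case.

In the middle case, let $V$ be good. Then $V\succeq\Sigma_\ell/4\succeq I/4$, and
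$$\operatorname{rank}P\le t\operatorname{tr}V^{-1}\le4t\,2^{L-\ell}\operatorname{tr}\Sigma^{-1}\le8t\omega p/\kappa_\ell.$$
The error decomposes as
$$\hat\Sigma_\ell-\Sigma_\ell=(I-P)F+PF(I-P)+P(S_\ell-\Sigma_\ell)P.$$
For the first two terms use $\|V^{-1/2}\|\le2$ and $\|V^{-1/2}(I-P)\|\le t^{-1/2}$. For the third, apply Lemma A.1 to the image under $RV^{-1/2}$ of the unit ball of the range of $P$. This gives
$$\eta_\ell^2\le\frac C{n_\ell}\Big(\frac{k^2\kappa_\ell^2\log p}t+\frac{t\omega p}{\kappa_\ell}+\log p\Big)\le\frac{Ck\sqrt{\omega\kappa_\ell p\log p}}{n_\ell}\le\frac{CN_\omega}n.$$
Lemma A.2 completes the upper bound.

For the converse, use $M'=(2/\alpha)M^\circ\oplus\kappa I$ in the proof of Theorem 3.3. This family differs from the original one by a fixed diagonal congruence, so the lower bound for $d$ is unchanged. It lies in $\mathcal M(k,\kappa)$, and for $\kappa\le p$,
$$\operatorname{tr}M'^{-1}\le\alpha(\operatorname{tr}A^{-1}+\operatorname{tr}B^{-1})+p/\kappa\le1+Cp/\kappa\le\omega_0p/\kappa.\qquad∎$$

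### Proof of Theorem 4.2

Let $V$ be good. Let $(E_s)$ be a Frobenius-orthonormal basis of $V^{-1/2}\mathcal LV^{-1/2}$, and put $\Lambda=\|\sum_sE_s^2\|$. We claim that
$$\Lambda\le k\|V\|\|V^{-1}\|\le8k\kappa_\ell.\tag{A.11}$$

Let $P_j$ project onto the image under $V^{-1/2}$ of the vectors supported on column $j$ of the pattern, so that $\operatorname{tr}P_j\le k$. For $E$ in the span of the basis, column $j$ of $EV^{1/2}$ lies in the range of $P_j$. Let $u$ be a unit vector and $y=V^{-1/2}u$. By the Cauchy–Schwarz inequality,
$$(e_i^TEu)^2\le\|V\|\,\|E\|_F^2\sum_jy_j^2\|P_je_i\|^2.$$
The supremum of the left side over $\|E\|_F=1$ is $\sum_s(e_i^TE_su)^2$. Summing over $i$ proves (A.11).

The whitened error is $n_\ell^{-1}\sum_t\{\Phi(x_t,x_t)-\mathbb E\Phi(x_t,x_t)\}$, where $\Phi(x,x')=\sum_s(x^TE_sx')E_s$ and the $x_t$ are normal with covariance at most $4I$. Introduce independent copies and use $\Phi(x,x)-\Phi(x',x')=\Phi(x+x',x-x')$. By Jensen's inequality,
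$$\mathbb E\eta_\ell\le\frac8{n_\ell}\,\mathbb E\Big\|\sum_t\Phi(z_t,z_t')\Big\|,$$
with all $z_t,z_t'$ independent and standard normal.

A centered Gaussian $d_1\times d_2$ matrix $U$ satisfies [Tropp (2015), Theorem 4.1.1]
$$\mathbb E\|U\|\le\sqrt{2\log(d_1+d_2)}\,\max\{\|\mathbb EUU^T\|,\|\mathbb EU^TU\|\}^{1/2}.$$
Let $T$ be obtained by stacking the matrices $\sum_s(E_sz_t')\otimes E_s$ for $t\le n_\ell$. Given $(z_t')$, the second moment of $\sum_t\Phi(z_t,z_t')$ is $T^TT$. Moreover,
$$\mathbb ET^TT=n_\ell\sum_sE_s^2,\qquad\mathbb ETT^T=I\otimes\Big(\sum_sE_s\otimes E_s\Big)^2\preceq\Lambda^2I.$$
Applying the Gaussian bound twice, and then Lemma A.2(b), we get
$$\mathbb E\eta_\ell\le C\log(np)\big(\sqrt{\Lambda/n_\ell}+\Lambda/n_\ell\big)\le C\,2^{(\ell-L)/4}\log(np)\sqrt{k\kappa/n}.$$
These bounds are summable over the stages. Markov's inequality and Lemma A.2(a) give the upper bound.

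For the lower bound, assume $n\ge\min\{k\kappa,p\}$. Repeat the proof of Theorem 3.3 with $m=1$, one fixed admissible $\Xi$, and $\lambda^2=c_0\min\{k\kappa,p\}/n$. Now $|J\cap J'|=\nu$. The exponent in (A.9) is at most $Cn\lambda^2(\alpha/\nu+1/q)\le Cc_0$, so (A.5) holds and Step 3 applies. ∎
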